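# Short Proofs that Learning Algorithms Yield Hard Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Kothari and Oliveira showed, in three settings, how to turn a learning algorithm for a circuit class $\mathcal C$ into a function that is hard for $\mathcal C$. We give short proofs of all three results in their quantitative forms.

- **Exact and mistake-bounded learning.** One lemma, with no case analysis, gives both the worst-case and the average-case lower bound.
- **PAC learning.** The known proof imports a $\mathsf{PSPACE}$-complete language built by arithmetizing quantified formulas. We replace that construction by a two-line recurrence on the step function of a Turing machine.
- **Correlational statistical queries.** One greedy rule replaces the appeal to discrepancy theory. For efficient learners, Parseval's identity is enough.

The only nontrivial result used without proof is unique decoding of Reed–Solomon codes. In the first setting the gain is modest: we keep the original adversary and simplify only its analysis.

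## 1 Introduction

Fortnow and Klivans [FK09] proved that efficient learning algorithms imply circuit lower bounds. Their hard functions lie in $\mathsf{EXP}^{\mathsf{NP}}$ for exact learners and in $\mathsf{BPEXP}$ for PAC learners. Harkins and Hitchcock [HH11] lowered the first class to $\mathsf{EXP}$. Klivans, Kothari and Oliveira [KKO13] then obtained, from any nontrivial deterministic exact learner, a hard function computable in time polynomial in that of the learner. They also proved theorems for PAC learning and statistical query learning.

Oliveira [Oli13] gave another route, which treats a learner as a compression algorithm but yields hard functions only in nondeterministic exponential time. Volkovich [Vol14] obtained lower bounds for randomized time with one bit of advice from randomized learners. See [GNO26, Section 7] for a recent survey.

The abstract of [KKO13] announces three results. We treat them together as its main theorem. Below we state each one and say what our proof removes and what it borrows.

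### 1.1 Our Results: One Lemma for Exact and Online Learners

Write $\mathcal C^s_n$ for the $n$-variable functions of size at most $s(n)$ in $\mathcal C$, and $\mathrm{dist}(f,c)$ for the fraction of inputs on which $f$ and $c$ differ.

**Theorem 1** ([KKO13, Theorems 8 and 7]).

*(a) If $\mathcal C^s$ is exactly learnable in time $T$ with $Q<2^n$ membership and equivalence queries, then there is $f\in\mathsf{DTIME}(T^2)$ with $f_n\notin\mathcal C^s_n$ for all $n$.*

*(b) If $\mathcal C^s$ is learnable with mistake bound $1\le M<2^n$ in time $T$ per round, then there is $f\in\mathsf{DTIME}(MT)$ such that, for all $n$ and all $c\in\mathcal C^s_n$,*
$$\mathrm{dist}(f_n,c)>\frac1{M+1}-\frac1{2^n}.$$

In [KKO13] the two parts have separate proofs, and part (a) uses a uniqueness claim followed by two cases. We treat the learner's output as one more equivalence query. A single assignment then defines the hard function, the claim and the cases disappear, and (b) follows from the same lemma as (a).

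This falls short of a new method for Theorem 1. The adversary is that of [KKO13], who report its independent discovery by Impagliazzo and Kabanets. We have not compared our analysis with the treatment in [GNO26, Section 7.1], and we claim no priority for it. Remark 1 shows that no black-box proof can avoid simulating such an adversary.

### 1.2 Our Results: Hardness in PSPACE without Quantified Formulas

**Theorem 2** ([KKO13, Theorem 4, in the formal version of Corollary 14]). *There is a $\mathsf{PSPACE}$-complete language $L$ with the following property. If $\mathcal C^s$ is PAC learnable under the uniform distribution with membership queries in time $T(n,1/\epsilon,\log 1/\delta,s)$, then*
$$L\notin\mathcal C^s\qquad\text{or}\qquad L\in\mathsf{BPTIME}\big(\mathsf{poly}(T(n,100,\log 10n,s))\big).$$

In particular, a polynomial-time learner gives $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}[\mathcal C]$ or $\mathsf{PSPACE}\subseteq\mathsf{BPP}$.

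The difficulty is to find a complete language that is both downward self-reducible and self-correctible. In [KKO13] this is quoted from Trevisan and Vadhan [TV07], with a strengthening credited to a personal communication from Vadhan. That construction starts from the completeness of quantified Boolean formulas and arithmetizes a universal formula together with its quantifiers.

We need no formulas. We repeatedly compose the step function of a machine with itself, reducing the degree between compositions.

The ingredients are classical. Doubling the number of steps goes back to Savitch [Sav70], and arithmetized repeated squaring appears in interactive proofs [GKR08]. The degree reduction is Shen's [She92], and the self-corrector is the standard one [BF90, Lip91, GS92, BLR93]. The final induction on input lengths is due to Impagliazzo and Wigderson [IW98] and is also used in [FK09, KKO13].

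### 1.3 Our Results: Average-Case Hardness from a Greedy Rule

**Theorem 3** ([KKO13, Theorem 23]). *Let $0<\tau\le 1-2\epsilon$. Suppose $\mathcal A$ learns $\mathcal C^s$ to error $\epsilon$ in time $T$, using $Q$ correlational statistical queries of tolerance $\tau$, where $16\ln(2Q+2)\le\tau^2 2^n$. Then there is $f$ with $\mathrm{dist}(f_n,c)\ge\tau/4$ for every $c\in\mathcal C^s_n$. It is computed by one run of $\mathcal A$, followed by $\mathsf{poly}(Q,1/\tau)$ arithmetic operations and evaluations of functions produced by $\mathcal A$.*

This is the bound $T+\mathsf{poly}(Q,1/\tau)$ of [KKO13], which does not charge separately for evaluations. If each evaluation takes time $T$, the total is $\mathsf{poly}(T,1/\tau)$. Our condition on $Q$ covers the whole range in which the original proof works. The condition printed there needs a correction, explained in Remark 4.

The original proof invokes a derandomized colouring theorem [Siv02] and converts discrepancy into correlation [CKK12]. We keep its first step, which is to answer every query with zero (see also [Fel08]), and its division of the domain into blocks. We then bound the correlations directly, using a standard potential argument from balancing games and weighted majority [Spe77, LW94]. For efficient learners, Remark 2 replaces even this step by the choice of one parity on each block.

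## 2 Preliminaries and Notation

We identify $\{0,1\}^n$ with $\{0,\dots,2^n-1\}$. Boolean functions take values in $\{-1,1\}$, except in Section 4, where they take values in $\{0,1\}$. Expectations are over uniform inputs. A language $L$ is in $\mathcal C^s$ if every slice $L_n$ is in $\mathcal C^s_n$, and $\mathsf{P/poly}[\mathcal C]$ is the union of the classes $\mathcal C^s$ over polynomials $s$. We assume no closure properties of $\mathcal C$.

As in [KKO13], resource bounds are constructible and non-decreasing, and learners may be improper. We assume $T\ge n$ and $T\ge Q$. The learning models are as follows.

- An **exact learner** [Ang88] is deterministic. A membership query $w$ is answered by $c(w)$, where $c$ is the target. An equivalence query $h$ is answered by "yes" if $h=c$, and otherwise by a point where $h$ and $c$ differ. The learner must output a hypothesis equal to $c$, whichever counterexamples it receives.
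- A **mistake-bounded learner** [Lit88] is deterministic. In each round it receives a point, predicts its label, and is told the true label. It errs at most $M$ times on any sequence.
- A **PAC learner** is randomized and has membership queries. With probability at least $1-\delta$ it outputs $h$ with $\mathrm{dist}(h,c)\le\epsilon$.
- A **correlational statistical query (CSQ) learner** is deterministic. A query $g:\{0,1\}^n\to[-1,1]$ is answered by any number within $\tau$ of $\mathbb E[cg]$. The learner must output $h$ with $\mathrm{dist}(h,c)\le\epsilon$.

The hypotheses of exact and PAC learners can be evaluated in time $O(T)$. All simulations are clocked. We stop a learner that sends a malformed message or is about to exceed its bounds, and an evaluation that runs too long returns $1$. Neither happens in a legal run on a target in $\mathcal C^s_n$.

## 3 Lower Bounds from Exact and Mistake-Bounded Learners

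Let $\mathcal A$ be an exact learner with $Q$ queries, and let $W$ be a set of $Q+1$ points. A *conjecture* is either an equivalence query or the final output. A point is *used* once it has been a membership query or the reply to a conjecture.

**Algorithm 1.** Start with $f\equiv 1$ and run $\mathcal A$.

- On a membership query $w$, reply $f(w)$.
- On a conjecture $h$, take the least unused $y\in W$, set $f(y):=-h(y)$, and reply $y$.

The learner sends at most $Q+1$ messages and each uses at most one point, so $y$ always exists.

**Lemma 4.** *Every $c\in\mathcal C^s_n$ differs from the final $f$ at a used point.*

*Proof.* The value of $f$ at a point never changes after that point is used. So if $c$ agrees with the final $f$ on all used points, then every membership query was answered according to $c$, and every conjecture was answered by a point where it differs from $c$. The run is therefore legal for the target $c$, and it must output $c$. But the output is a conjecture, so it differs from $c$. $\square$

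*Proof of Theorem 1.* (a) Take $W=\{0,\dots,Q\}$. By Lemma 4, $f\notin\mathcal C^s_n$. Since $f=1$ outside $W$, an array of $Q+1$ cells stores $f$ and marks the used points of $W$. Each message costs one scan of the array and at most one evaluation, which takes time $O(T)$. The total is $O(T^2)$.

(b) A mistake-bounded learner is an exact learner with $Q=M$ and no membership queries. It conjectures its current prediction rule and takes each counterexample as its next example. After $M$ counterexamples the rule must be correct.

Cut the domain into $\lfloor 2^n/(M+1)\rfloor$ intervals of $M+1$ points, and set $f=1$ on the remainder. On each interval $W$, define $f$ by a fresh run of Algorithm 1. All used points lie in $W$, so every $c\in\mathcal C^s_n$ differs from $f$ in every interval. Hence
$$\mathrm{dist}(f,c)\ge 2^{-n}\Big\lfloor\frac{2^n}{M+1}\Big\rfloor>\frac1{M+1}-\frac1{2^n}.$$
The replies are the points of $W$ in order, so computing $f(x)$ takes at most $M+1$ rounds of the learner. $\square$

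If $T\le(n+s)^k$ and $t(n)$ is any constructible superpolynomial bound, then taking $s=\lfloor t^{1/(2k)}\rfloor$ in (a) gives $\mathsf{DTIME}(t)\not\subseteq\mathsf{P/poly}[\mathcal C]$.

**Remark 1.** Algorithm 1 traces one failing run of the learner, and every black-box construction must do so. To see this, view a $Q$-query learner as a map from sequences of replies to messages. Suppose a deterministic procedure reads entries of this map and always returns a function $f$ that the learner does not learn. Then it must have read every entry along some run on the target $f$ that ends in a wrong output. Otherwise, change all unread entries to "output $f$". The modified learner learns $f$, yet the procedure still returns $f$.

## 4 Lower Bounds from PAC Learners

A language $L$ is *downward self-reducible* if $L_n$ can be computed in deterministic polynomial time with an oracle for $L_{n-1}$. It is *$\alpha$-self-correctible* if a randomized polynomial-time algorithm, given any oracle within distance $\alpha(n)$ of $L_n$, computes $L_n$ on every input with probability at least $2/3$. We take $\alpha$ to be non-increasing.

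We use the following decoding algorithm.

**Fact 5** (Welch and Berlekamp [WB86]; see [GS92]). *Suppose we are given $d$ and values at $N$ distinct points of a field. If some polynomial of degree at most $d$ matches all but $e$ of the values, where $2e+d<N$, then it can be found with $\mathsf{poly}(N)$ field operations.*

### 4.1 A Complete Language from Repeated Composition

**Proposition 6.** *Some $\mathsf{PSPACE}$-complete language is both downward self-reducible and $\frac1{100}$-self-correctible.*

*Proof.* Fix a deterministic one-tape machine that decides a $\mathsf{PSPACE}$-complete language in polynomial space and then stays in its halting configuration, with the head on the first cell. Encode each cell by a constant number $b\ge4$ of bits, recording its symbol and, if the head is there, the state. Let the first of these bits indicate the accepting state.

For $m$ a multiple of $b$, one step on a tape of $m/b$ cells is a map $F:\{0,1\}^m\to\{0,1\}^m$ in which each output bit depends on at most $3b$ input bits. The local rule is extended arbitrarily to invalid encodings.

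Let $\ell=\lceil\log_2 4m^2\rceil$ and $K=\mathrm{GF}(2^\ell)$, represented by an irreducible polynomial found by exhaustive search. Let $P_0:K^m\to K^m$ be the coordinatewise multilinear extension of $F$. It is computable in polynomial time, since each coordinate involves at most $3b$ variables. For $1\le k\le m(m+1)$, put $j=k\bmod(m+1)$ and define
$$
P_k(x)=\begin{cases}
(1-x_j)\,P_{k-1}(x|_{x_j=0})+x_j\,P_{k-1}(x|_{x_j=1}) & \text{if } j\ne0,\\[2pt]
P_{k-1}(P_{k-1}(x)) & \text{if } j=0.
\end{cases}\tag{1}
$$

The first line replaces every positive power of $x_j$ by $x_j$. It preserves values on $\{0,1\}^m$ and raises no degree, and its applications for $j=1,\dots,m$ leave a multilinear map. So the second line is applied only to multilinear maps. It follows that every coordinate of every $P_k$ has total degree at most $m^2$, and that $P_{i(m+1)}$ agrees on $\{0,1\}^m$ with the $2^i$-fold iterate of $F$.

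We store $P_k$ at input length $n=m^3+k$. Distinct pairs $(m,k)$ give distinct lengths, and $n\ge2m\ell$. Split an $n$-bit input as $(x,r)$, where the first $m\ell$ bits encode $x\in K^m$, and set
$$L(x,r)=\langle P_k(x),r\rangle \bmod 2.$$
Here $P_k(x)$ is written as $m\ell$ bits and padded with zeros to the length of $r$. At all other lengths $L$ is empty. The values $L(x,e_i)$ at unit vectors $e_i$ are the bits of $P_k(x)$.

*Downward self-reducibility.* For $k\ge1$, equation (1) computes $P_k(x)$ from two values of $P_{k-1}$, and these can be read from $L_{n-1}$. The remaining lengths need no oracle.

*Completeness.* Running this recursion to depth at most $n$ puts $L$ in $\mathsf{PSPACE}$. For hardness, given an input $w$ to the machine, choose $m=\mathsf{poly}(|w|)$ large enough to hold its computation, and let $x$ be the initial configuration. The machine halts within $2^m$ steps, so one fixed bit of $P_{m(m+1)}(x)$ tells whether it accepts.

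*Self-correction.* Let $\mathrm{dist}(h,L_n)\le1/100$. By Markov's inequality, for at least a $0.95$ fraction of $z\in K^m$, the function $h(z,\cdot)$ errs on at most a fifth of all $r$. For such $z$ and uniform $r$, the bit $h(z,r)\oplus h(z,r\oplus e_i)$ equals the $i$th bit of $P_k(z)$ with probability at least $3/5$. Majority votes then recover all of $P_k(z)$ with probability at least $0.99$. This gives a polynomial-time procedure for $P_k$ that errs with probability at most $0.06$ on a uniform input.

Now let $x$ be arbitrary. Choose $y\in K^m$ uniformly, and run the procedure at the points $x+\lambda y$ for all $N=|K|-1>3m^2$ nonzero $\lambda\in K$. Each point is uniform, so by Markov's inequality at most $N/3$ answers are wrong with probability at least $0.82$. Each coordinate of $\lambda\mapsto P_k(x+\lambda y)$ has degree at most $m^2<N/3$, so Fact 5 then recovers it. Setting $\lambda=0$ gives $P_k(x)$, and hence $L(x,r)$. $\square$

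### 4.2 Learning One Length at a Time

*Proof of Theorem 2.* Let $L$ be any downward self-reducible, $\alpha$-self-correctible language in $\mathcal C^s$, and put $t=T(n,1/\alpha(n),\log10n,s(n))$. We construct hypotheses $h_1,\dots,h_n$ with $\mathrm{dist}(h_i,L_i)\le\alpha(n)$, starting from a table for $L_1$.

Given $h_{i-1}$, a majority vote over $O(t)$ runs of the self-corrector computes any value of $L_{i-1}$ with error at most $2^{-t}$. Downward self-reducibility then lets us answer membership queries to $L_i$. Run the learner with these answers, $\epsilon=\alpha(n)$ and $\delta=1/(10n)$, and call its output $h_i$. Finally, self-correct $h_n$ in the same way at the given input.

Each $h_i$ can be evaluated on its own in time $O(t)$, so the total time is $\mathsf{poly}(t)$. By a union bound, the failure probability is at most $1/10+\mathsf{poly}(t)2^{-t}$, which is below $1/3$ for large $n$. Taking $L$ from Proposition 6 proves the theorem. $\square$

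If the learner has an additional oracle, we forward its queries to that oracle. The same argument therefore proves the general form [KKO13, Theorem 13].

## 5 Lower Bounds from Statistical Query Learners

*Proof of Theorem 3.* Run $\mathcal A$, answering every query with $0$. Let $G$ consist of its queries, its output if there is one, and the negations of these functions. Then $|G|\le2Q+2$.

Every $c\in\mathcal C^s_n$ has $\mathbb E[cg]\ge\tau$ for some $g\in G$. Indeed, if no query or negated query has this property, then the run is legal for $c$, and its output $h$ satisfies $\mathbb E[ch]\ge1-2\epsilon\ge\tau$. It is therefore enough to construct $f$ with
$$\mathbb E[fg]\le\tau/2\qquad\text{for all }g\in G,\tag{2}$$
since for the $g$ associated with $c$ this gives $\tau/2\le\mathbb E[(c-f)g]\le2\,\mathrm{dist}(f,c)$.

Let $\eta=\tau/4$, and let $t$ be the least power of two with $\eta^2t\ge\ln(2Q+2)$. By assumption $t\le2^n$, so the domain splits evenly into intervals of $t$ points. On each interval $W$, start with weights $w_g=1$ for $g\in G$ and visit the points in order. At $x$, choose $f(x)\in\{-1,1\}$ so that
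$$f(x)\sum_{g\in G}w_g\,g(x)\le0,$$
taking $f(x)=1$ in a tie. Then multiply each $w_g$ by $1+\eta f(x)g(x)$.

The weights stay positive and their sum never increases, so each final weight is at most $2Q+2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\eta\sum_{x\in W}f(x)g(x)-\eta^2t\;\le\;\ln w_g\;\le\;\ln(2Q+2)\;\le\;\eta^2t.$$
Thus $fg$ has average at most $2\eta=\tau/2$ on every interval, which proves (2).

To compute $f(x)$, we process only the interval containing $x$. This takes $O(t|G|)$ evaluations and arithmetic operations. Each weight is a product of at most $t$ factors, so exact arithmetic has polynomial cost. $\square$

**Remark 2** (Efficient learners). Suppose $4(Q+1)\le\tau^22^n$, which holds for large $n$ whenever $Q$ and $1/\tau$ are $2^{o(n)}$. Then (2) has an even shorter proof.

Let $t$ be the least power of two that is at least $4(Q+1)/\tau^2$. Each of the intervals $W$ is a subcube and carries $t$ parity functions $\chi$. By Parseval's identity, $\sum_\chi\mathbb E_W[\chi g]^2\le1$ for every $g\in G$. Summing over the queries and the output, we find a parity with
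$$\sum_g\mathbb E_W[\chi g]^2\le(Q+1)/t\le\tau^2/4.$$
Let $f$ equal the first such parity on each interval. This is the argument of Blum et al. [BFJ+94], applied to subcubes small enough to search exhaustively.

**Remark 3** (General statistical queries). Any statistical query can be written as $\psi(x,y)=a(x)+y\,g(x)$ with $|g|\le1$. The answer $\mathbb E[a]$ is legal whenever $|\mathbb E[cg]|\le\tau$. If queries are given by circuits and $\mathsf P^{\#\mathsf P}=\mathsf P$, this answer can be computed in polynomial time. Using it in place of $0$, and collecting the functions $g$, proves [KKO13, Theorem 25] under the same condition on $Q$.

**Remark 4** (The range of $Q$). The condition printed in [KKO13, Theorem 23] is $Q\le\mathsf{poly}(\tau)\cdot2^{2^n}$. The proof there needs the block length $64\log(4Q)/\tau^2$ to be a small fraction of $2^n$, which implies our condition.

The printed condition is not sufficient. For large $n$, a random set of $2^{0.6\cdot2^n}$ functions contains, with high probability, a function within distance $1/10$ of each Boolean function. Querying all of them with tolerance $1/10$ and returning the one with the largest answer learns every function to error $1/5$. No function is hard for the class of all functions.

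## 6 Directions for Further Work

By Remark 1, an essentially different proof of Theorem 1(a) would have to use more than black-box access to the learner. Theorem 2 is the only one of the three results whose proof still uses polynomials over finite fields. It would be interesting to know whether it also has a purely combinatorial proof.
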